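# Asymptotically Tight Entropy Loss of Multi-Robot Active Sensing with Small Sub-Teams in Squared Exponential Gaussian Process-Based Phenomena

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A central difficulty in monitoring an environmental phenomenon with many robots is deciding how little coordination they can afford. The *decentralized multi-robot active sensing* (DEC-MAS) algorithm of Ouyang et al. models the phenomenon by a mixture of $K$ Gaussian processes and splits $m$ robots into sub-teams of at most $\eta$ by ignoring small posterior covariances. Its guarantee on the entropy lost in a planning round requires $m^{1.5}\eta t<1$, where $t$ is the normalized covariance threshold.

This paper proves a guarantee for the same algorithm that holds for all $m$, $K$, and $\eta$, provided that $t\le1/2$ and the components have noisy squared exponential covariances. Suppose further that the dimension is fixed, that sub-teams have at most $h\le t^{-1/4}$ robots, and that the signal-to-noise ratios, signal-to-threshold ratios, and local observation density are polynomially bounded in $1/t$. As $t\to0$, we show that (a) the worst-case loss per robot over all team sizes is $(1+o(1))t/2$, and (b) once $m/h^3$ exceeds a fixed power of $\log(1/t)$, the worst-case loss is asymptotic to $-\frac12\log[(1-t)^{m-1}(1+(m-1)t)]$.

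For arbitrary covariances and $t<1$, we find the worst-case loss exactly. It is at least $Km$ times smaller than the earlier bound wherever that bound applies, and it is infinite beyond an explicit threshold.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Stochastic processes; I.2.9 [Robotics]: Autonomous vehicles

**General Terms:** Algorithms, Performance, Theory

**Keywords:** Mixtures of Gaussian processes; maximum entropy sampling; coordination graphs; determinant inequalities

## 1. INTRODUCTION

A team of robots that maps a spatially correlated phenomenon, such as plankton density or road traffic, should avoid gathering redundant observations. *Multi-robot active sensing* (MAS) algorithms based on the *Gaussian process* (GP) [12] can do this by maximizing the joint entropy of the next measurements, but the number of joint choices grows exponentially with the team size $m$. Chen et al. [4] therefore let two robots coordinate only when their candidate measurements have a posterior covariance above a threshold. Ouyang et al. [11] extended this scheme to non-stationary phenomena, modeled by a *Dirichlet process mixture of Gaussian processes* (DPM-GPs), and called it DEC-MAS.

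Both works bound the resulting entropy loss through a determinant approximation of Ipsen and Lee [9]. Both need the normalized threshold to be below $m^{-1.5}$. Since lowering the threshold merges sub-teams, these guarantees push a large team back toward centralized planning.

Other results leave this difficulty open. Sequential and distributed greedy planners [6, 13, 14] have guarantees for monotone submodular objectives, but these concede a constant fraction of the optimum. The determinant bounds of Brent et al. [2] are best possible for entrywise perturbations of the identity, but need the entries to be $\mathcal O(1/m)$. For the squared exponential covariance, Cai et al. [3] describe where the posterior covariance is large or small, and Kassi et al. [10] analyze truncation by distance. Distance alone cannot control the loss of DEC-MAS, because arbitrarily many uncoordinated robots may crowd into one well-observed area. So, how much entropy can DEC-MAS lose when the team grows and the threshold stays fixed?

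This paper answers the question for the model and algorithm of [11] (Sections 2 to 4). With $t$ denoting the normalized threshold, its contributions are:

- **(a)** a guarantee for noisy squared exponential components and $t\le1/2$ that restricts neither the number of robots nor the number of components (Section 4.1);
- **(b)** a lower bound that matches it, including the leading constant, as $t\to0$ for large teams with small sub-teams, in fixed dimension and with polynomially bounded model parameters (Section 4.1);
- **(c)** the exact worst-case loss for arbitrary covariances and $t<1$, which shows that (a) is impossible without an assumption on the covariance (Section 4.2).

The proof of (a) separates the selected locations by posterior variance. Those of small variance cost no more than an equicorrelated Gaussian vector does. For the others, we show that only a few sub-teams can select them in any small area, and that distant areas barely interact. These last two steps adapt Alon's rank argument for entrywise matrix powers [1] and the exponential weighting of Combes and Thomas [5] (see also [7]). The upper bound in (c) is a block version of the argument in [2].

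## 2. MODELING A PHENOMENON

### 2.1 Gaussian Process (GP)

The domain is a finite set $V$ of sampling units, which we identify with their feature vectors in $\mathbb R^d$. A measurement is the value of a latent GP plus independent Gaussian noise of variance $\sigma_n^2>0$. As in [11], the latent GP has the squared exponential covariance

$$\kappa(x,x')\triangleq\sigma_s^2\exp\Big(-\frac12\sum_{i=1}^d\frac{(x_i-x_i')^2}{\ell_i^2}\Big).\tag{1}$$

After a set $D$ has been observed, the latent posterior covariance is

$$C(x,x')\triangleq\kappa(x,x')-\kappa(x,D)\big(\kappa(D,D)+\sigma_n^2I\big)^{-1}\kappa(D,x').\tag{2}$$

The measurements at an unobserved set $X$ then have covariance matrix $\Sigma_{XX|D,\theta}=C(X,X)+\sigma_n^2I$, where $\theta$ collects the hyperparameters.

### 2.2 Dirichlet Process Mixture of Gaussian Processes (DPM-GPs)

A non-stationary phenomenon is described by $K$ such GPs, which are independent given the component labels. Component $k$ has hyperparameters $\theta_k=(\sigma_{s,k}^2,\sigma_{n,k}^2,\ell_{k,1},\ldots,\ell_{k,d})$ and observed units $D_k$. Each unobserved unit $x$ has a random label $Z_x$ and an estimated label $\widehat z_x$, both based on the labels $z_D$ of the observed units. We treat these quantities as given, however they were learned.

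## 3. MULTI-ROBOT ACTIVE SENSING (MAS)

Each robot in a team $\mathcal V$ of size $m\ge2$ picks one unit from its own nonempty set of unobserved candidates. Let $X$ be the set of units picked and $X_k\triangleq\{x\in X:\widehat z_x=k\}$. The criterion of [11], written there as $\widetilde{\mathbb H}[Y_X,Z_X|y_D,z_D,\theta]$, is

$$F(X)\triangleq\sum_{x\in X}\mathbb H[Z_x|z_D,\theta]+\sum_{k=1}^K\frac12\log\Big((2\pi e)^{|X_k|}\big|\Sigma_{X_kX_k|D_k,\theta_k}\big|\Big).\tag{3}$$

Logarithms are natural. The centralized algorithm returns a maximizer $\widetilde X$ of $F$ over all joint choices.

## 4. DECENTRALIZED MULTI-ROBOT ACTIVE SENSING (DEC-MAS)

Fix $\varepsilon>0$. Two robots are adjacent in the *coordination graph* if they have candidates $x$ and $x'$ with a common estimated label $k$ and $|\Sigma_{xx'|D_k,\theta_k}|>\varepsilon$. The connected components $\mathcal V_1,\ldots,\mathcal V_N$ of this graph are the *sub-teams*. Put $m_n\triangleq|\mathcal V_n|$ and $\eta\triangleq\max_nm_n$.

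Let $X_n$ be the set picked by sub-team $n$, and let $X_{kn}$ be its part with label $k$. In DEC-MAS, each sub-team maximizes $F(X_n)$ separately, and the union of the maximizers is $\widehat X$. Define

$$\Delta\triangleq F(\widetilde X)-F(\widehat X),\qquad \xi\triangleq\max_{k,n,X_{kn},i,i'}\Big|\big[\Sigma^{-1}_{X_{kn}X_{kn}|D_k,\theta_k}\big]_{ii'}\Big|,\qquad t\triangleq\xi\varepsilon .$$

Theorem 1 of [11] states that, if $m^{1.5}\eta t<1$, the loss satisfies

$$\Delta\le\epsilon\triangleq\frac K2\log\frac1{1-m^3\eta^2t^2}.\tag{4}$$

We assume $t<1$ throughout. A positive definite matrix $M$ has $[M^{-1}]_{ii}\ge1/M_{ii}$, so every candidate $x$ with label $k$ satisfies

$$\Sigma_{xx|D_k,\theta_k}\ge1/\xi>\varepsilon.\tag{5}$$

In particular, different sub-teams have no candidate in common.

### 4.1 Squared Exponential Covariances

For each $k$, divide $\mathbb R^d$ into a grid of *cells* with side lengths $\ell_{k,1},\ldots,\ell_{k,d}$. Let $\Lambda\ge1$ bound the number of units of $D_k$ in one cell, for all $k$. Define

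$$L\triangleq1+\log\max_k\max\Big\{\frac1t,\ \frac{\sigma_{s,k}^2}{\varepsilon},\ \frac{\eta\Lambda\sigma_{s,k}^2}{\sigma_{n,k}^2}\Big\},\qquad\tau\triangleq\frac{\varepsilon}{\min_k\sigma_{n,k}^2},\tag{6}$$

$$\Phi_m(t)\triangleq\frac12\log\frac1{(1-t)^{m-1}(1+(m-1)t)}.\tag{7}$$

For $m$ Gaussian variables with all pairwise correlations equal to $t$, $\Phi_m(t)$ is the sum of the marginal entropies minus the joint entropy. Appendix A shows that

$$\frac{mt^2}{8(t+1/m)}\le\Phi_m(t)\le\frac1{1-t}\min\Big\{\frac{m^2t^2}4,\frac{mt}2\Big\}.\tag{8}$$

**THEOREM 1 (PERFORMANCE GUARANTEE).** *Let every component have covariance (1) and positive noise variance, and let $t\le1/2$. There is a constant $c_d$, depending only on $d$, such that the following hold for all $m$, $K$, and $\eta$.*

**A.** *For every $\delta\in[t,1/2]$,*

$$\Delta\le(1+7\delta)\,\Phi_m(t)+c_d\,m\,\eta^3t^2L^{5d}\delta^{-d}.$$

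**B.** $\ \Delta\le\min\big\{\tfrac14m(m-1)\tau^2,\ c_dL^{4d}\,m\min(\tau,\eta t)\big\}.$

Appendix A contains the proof. The theorem implies that (a) the loss per robot has a bound independent of the team size, (b) the number of components has no cost, and (c) past observations enter, apart from $\xi$, only through the logarithm of their local density. Part B also covers large sub-teams, since its bound in terms of $\tau$ depends on $\eta$ only through $L$.

The leading term of part A cannot be lowered:

**THEOREM 2 (LOWER BOUND).** *Let $d\ge1$, $m\ge2$, $0<t\le1/2$, and $s\ge1$. There is a sequence of instances with covariance (1), $K=\eta=1$, $\sigma_s^2/\sigma_n^2=s$, $\xi\varepsilon=t$, and $L\le1+\log(s/t)$, in which $\widehat X$ is unique, $\tau\to t/(1-t)$, and $\liminf\Delta\ge\Phi_m(t)$.*

The construction is in Appendix B. By (8), it shows that part B is tight in $m$ and $\tau$ up to a factor $\mathcal O(L^{4d})$. With part A, it determines the leading constant, as Appendix C verifies:

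**COROLLARY 1 (WORST-CASE LOSS).** *Fix $d$ and $b\ge1$. Let $\Delta^*(m,h,t)$ be the supremum of $\Delta$ over instances with covariance (1), $m$ robots, any $K$, $\eta\le h$, $\xi\varepsilon=t$, and $L\le b(1+\log(1/t))$. As $t\to0$, uniformly in $1\le h\le t^{-1/4}$,*

$$\sup_{m\ge2}\frac{\Delta^*(m,h,t)}m=(1+o(1))\frac t2 .$$

*Moreover, $\Delta^*(m,h,t)=(1+o(1))\Phi_m(t)$ uniformly in such $h$ and in $m\ge h^3\log^{6d}(1/t)$.*

### 4.2 Arbitrary Covariances

The bound (4) does not use the form of the covariance. The next theorem gives the best possible bound at that level of generality. Let

$$\Theta\triangleq\sum_{n=1}^N\frac{tm_n^2}{1+tm_n^2},\qquad\epsilon^*\triangleq-\frac12\log\Big((1-\Theta)\prod_{n=1}^N(1+tm_n^2)\Big)\quad\text{for }\Theta<1 .$$

**THEOREM 3 (EXACT LOSS FOR ARBITRARY COVARIANCES).** *Fix $N\ge2$, sub-team sizes $m_1,\ldots,m_N$, and $\xi,\varepsilon>0$ with $t=\xi\varepsilon<1$. Allow any $K$ and any positive definite posterior covariances. The supremum of $\Delta$ equals $\epsilon^*$ if $\Theta<1$ and is infinite otherwise. Whenever $m^{1.5}\eta t<1$, we have $\Theta<1$ and $\epsilon^*\le\epsilon/(Km)$.*

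See Appendix D for the proof. For sub-teams of equal size, $\Theta<1$ means $(m-\eta)\eta t<1$. So no finite guarantee in terms of $m,\eta,\xi,\varepsilon,K$ alone can hold for all team sizes at a fixed $t$.

## 5. DISCUSSION

| Result | Covariance | Condition | Bound on loss |
|---|---|---|---|
| [11] | any | $m^{1.5}\eta t<1$ | $\epsilon$, which is at least $\frac12Km^3\eta^2t^2$ |
| Theorem 3 | any | $t<1$, $\Theta<1$ | $\epsilon^*$, exact |
| Theorem 1 | (1) with noise | $t\le1/2$ | $c_dL^{4d}m\min(\tau,\eta t)$ |
| Corollary 1 | (1) with noise | as stated there | $(1+o(1))\Phi_m(t)$, tight |

Table 1: Guarantees for DEC-MAS.

**A. Effect of team size.** We have not optimized $c_d$ or the powers of $L$, so Theorem 1A is informative mainly for large teams and small $t$. For small teams, Theorem 3 is directly usable. With seven pairs of robots, $K=3$, and $t=0.005$, it gives about $0.0045$, whereas (4) gives about $0.48$.

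**B. Scope.** Like (4), our results concern one planning round and the criterion (3). The instances of Theorem 2 use crowded candidates and long moves in feature space, so restricting either may reduce the loss. For large sub-teams, we have not determined whether the logarithmic factor in Theorem 1B is necessary.

## 6. CONCLUSION

This paper shows that DEC-MAS does not need a threshold that shrinks with the team size when its components have noisy squared exponential covariances. Under the conditions of Corollary 1, its worst-case loss per robot is asymptotically $t/2$. For arbitrary covariances, the worst-case loss is given exactly by Theorem 3 and is infinite for large teams of small sub-teams. Whether Corollary 1 extends to rougher covariances, such as the Matérn family, is left open.

## APPENDIX

We write $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms, and $J$ for the all-ones matrix. Constants in $\mathcal O(\cdot)$ depend only on $d$.

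## A. PROOF OF THEOREM 1

### A.1 Reduction to Determinants

For a joint choice $X$, let $\Sigma_k\triangleq\Sigma_{X_kX_k|D_k,\theta_k}$. Let $\widehat\Sigma_k$ be its block-diagonal part, with one block per sub-team. The label terms cancel in

$$T(X)\triangleq\sum_nF(X_n)-F(X)=\sum_kT_k,\qquad T_k\triangleq\frac12\log\frac{|\widehat\Sigma_k|}{|\Sigma_k|}.$$

Subadditivity of entropy gives $T\ge0$. Since $\widehat X$ maximizes $F+T$,

$$\Delta\le T(\widehat X)-T(\widetilde X)\le T(\widehat X).\tag{9}$$

This holds for any covariances. We will bound $T(X)$ for every joint choice $X$.

With $u=t/(1-t)$, we have $\Phi_j(t)=\frac12\log\frac{(1+u)^j}{1+ju}$ for every integer $j\ge0$. Hence $\Phi_j\ge0$ and $\Phi_i+\Phi_j\le\Phi_{i+j}$. Also,

$$\Phi_m'(v)=\frac{m(m-1)v}{2(1-v)(1+(m-1)v)}.$$

For $0\le v\le t$, this derivative lies between $\frac{m(m-1)v}{2(1+(m-1)t)}$ and $\frac{\min\{m^2v,\,m\}}{2(1-t)}$. Integrating gives (8). For $t,\delta\le1/2$, comparing the derivatives at $(1+\delta)v$ and $v$ gives

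$$\Phi_m((1+\delta)t)\le\frac{(1+\delta)^2(1-t)}{1-(1+\delta)t}\Phi_m(t)\le(1+\delta)^2(1+2\delta)\Phi_m(t)\le(1+7\delta)\Phi_m(t).\tag{10}$$

**LEMMA 1.** *Let $\Sigma\succeq\sigma^2I$, with $\sigma>0$, have block-diagonal part $\widehat\Sigma$. Put $E=\Sigma-\widehat\Sigma$, $\beta=\|\widehat\Sigma^{-1}\|_2$, and $T_0=\frac12\log(|\widehat\Sigma|/|\Sigma|)$.*

*(a) $T_0\le\|E\|_F^2/(4\sigma^4)$.*

*(b) If $\widehat\Sigma\preceq e^L\sigma^2I$ with $L\ge1$, then $T_0\le L\min\{\beta^2\|E\|_F^2,\ \beta\|E\|_*\}$.*

*Proof.* Note that $\operatorname{tr}(\widehat\Sigma^{-1}E)=0$.

(a) For $v\in[0,1]$, let $M_v=\widehat\Sigma+vE\succeq\sigma^2I$ and $g(v)=-\log|M_v|$. Then $g'(0)=0$ and $g''(v)=\|M_v^{-1/2}EM_v^{-1/2}\|_F^2\le\|E\|_F^2/\sigma^4$. Apply Taylor's theorem to $2T_0=g(1)-g(0)$.

(b) The eigenvalues $\lambda_i$ of $G=\widehat\Sigma^{-1/2}E\widehat\Sigma^{-1/2}$ sum to zero and satisfy $1+\lambda_i\ge e^{-L}$. So $2T_0=\sum_i(\lambda_i-\log(1+\lambda_i))$. For $\lambda\ge0$, the summand is at most $\min(\lambda^2,\lambda)$. For $\lambda=-v<0$, it equals

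$$\sum_{j\ge2}v^j/j\le v^2\big(1-\log(1-v)\big)\le2Lv^2,$$

and $v^2\le v$. Thus $T_0\le L\min\{\|G\|_F^2,\|G\|_*\}$. Finally, $\|G\|\le\beta\|E\|$ in both norms. ∎

### A.2 Structure of the Posterior Covariance

Fix a component $k$ and drop its index from $D_k$, $C$, and the hyperparameters. Rescale the coordinates so that all $\ell_i=1$ and the cells are unit cubes. By (6),

$$\sigma_s^2\le e^{L-1}\varepsilon,\qquad\eta\Lambda\sigma_s^2\le e^{L-1}\sigma_n^2,\qquad t\ge e^{1-L}.\tag{11}$$

Expectations below are over $\omega\sim\mathcal N(0,I_d)$, so that $\kappa(x,y)=\sigma_s^2\,\mathbb E\,e^{i\omega\cdot(x-y)}$.

**LEMMA 2.** *There is $W=\mathcal O(L^{3d/2})$ such that, for every $x\in\mathbb R^d$,*

$$\sum_{\text{cells }Q}\ \sup_{y\in Q}\min\{\varepsilon^2,C(x,y)^2\}\le W\varepsilon^2 .$$

*Proof.* Put $\alpha=1/(2\sqrt{L+2d})$. We first prove

$$|C(x,y)|\le6\sigma_s^2e^{-\alpha\|x-y\|}.\tag{12}$$

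Choose $a\in\mathbb R^d$ with $\|a\|=\alpha$ and $a\cdot(x-y)=\alpha\|x-y\|$. Let $\gamma=\sigma_s^2e^{\alpha^2/2}\le2\sigma_s^2$. Completing the square gives

$$\kappa_a(u,v)\triangleq e^{a\cdot(u-v)}\kappa(u,v)=\gamma\,\mathbb E\,e^{i\omega\cdot(u-v-a)}.$$

Let $w=(\kappa(D,D)+\sigma_n^2I)^{-1}\kappa(D,y)$ and $c_u=e^{a\cdot(u-y)}w_u$ for $u\in D$. Then

$$(\kappa_a(D,D)+\sigma_n^2I)c=\kappa_a(D,y),\qquad e^{a\cdot(x-y)}C(x,y)=\kappa_a(x,y)-\kappa_a(x,D)c.\tag{13}$$

Put $f(\omega)=\sum_{u\in D}c_ue^{i\omega\cdot u}$ and $\|f\|^2=\mathbb E|f|^2$. Multiplying the first identity by $c^\top$ and using Cauchy–Schwarz,

$$\gamma\,\mathbb E\big[|f|^2\cos(\omega\cdot a)\big]+\sigma_n^2\|c\|^2\le\gamma\|f\|.\tag{14}$$

By considering $\|\omega\|\le1/\alpha$ and $\|\omega\|>1/\alpha$ separately, we get

$$\cos(\omega\cdot a)\ge\tfrac12-\tfrac32e^{-L-2d}e^{\|\omega\|^2/4}.$$

The matrix $(e^{-\|u-v\|^2})_{u,v\in D}$ has row sums at most $\Lambda(1+2\sum_{j\ge0}e^{-j^2})^d\le4^d\Lambda$. Therefore

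$$\mathbb E\big[|f|^2e^{\|\omega\|^2/4}\big]=2^{d/2}\sum_{u,v\in D}c_uc_ve^{-\|u-v\|^2}\le6^d\Lambda\|c\|^2 .$$

By (11), $\frac32\gamma e^{-L-2d}6^d\Lambda\le18e^{-3}\sigma_n^2\le\sigma_n^2$. The left side of (14) is thus at least $\gamma\|f\|^2/2$, so $\|f\|\le2$. The second identity in (13) now gives $e^{\alpha\|x-y\|}|C(x,y)|\le\gamma(1+\|f\|)\le6\sigma_s^2$, which is (12).

Let $R=(L+1)/\alpha=\mathcal O(L^{3/2})$. By (11) and (12), $|C(x,y)|\le\varepsilon e^{(L+1)(1-\|x-y\|/R)}$. Hence $\min\{\varepsilon^2,C(x,y)^2\}\le\varepsilon^2e^{1-\|x-y\|/R}$. The lemma follows from $\sum_Qe^{-\operatorname{dist}(x,Q)/R}=\mathcal O(R^d)$. ∎

**LEMMA 3.** *Let $p=\lceil2L\rceil+2d+1$. There is a map $\phi$ into a real Hilbert space with $C(x,y)=\langle\phi(x),\phi(y)\rangle$ and $\|\phi(x)\|\le\sigma_s$. For each cell $Q$, there is a polynomial map $\psi_Q$ of degree less than $p$ with $\|\phi-\psi_Q\|\le\zeta$ on $Q$, where $\zeta\le\sigma_s$ and $\sigma_s\zeta\le t\varepsilon/12$.*

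*Proof.* Take the square-integrable complex functions of $\omega$, with inner product $\operatorname{Re}\mathbb E[f\bar g]$. The map $\phi_0(x)=\sigma_se^{i\omega\cdot x}$ has Gram function $\kappa$. Let $Uc=\sum_{u\in D}c_u\phi_0(u)$ for $c\in\mathbb R^D$, and let

$$S=I-U(U^*U+\sigma_n^2I)^{-1}U^*.$$

Then $0\preceq S\preceq I$, and $\phi=S^{1/2}\phi_0$ has Gram function $C$ by (2).

Let $z$ be the center of $Q$, and put

$$\psi_Q(x)=S^{1/2}\Big[\sigma_se^{i\omega\cdot z}\sum_{j<p}\frac{(i\omega\cdot(x-z))^j}{j!}\Big].$$

On $Q$ we have $\|x-z\|^2\le d/4$. Taylor's theorem and the Gaussian moment bound $(2p-1)!!\le2^pp!$ give

$$\|\phi(x)-\psi_Q(x)\|^2\le\sigma_s^2\frac{\mathbb E(\omega\cdot(x-z))^{2p}}{(p!)^2}\le\sigma_s^2\frac{(d/2)^p}{p!}\le\sigma_s^2e^{4d-2p}.$$

The last step uses $v^p/p!\le e^v$ with $v=e^2d/2$. So we may take $\zeta=\sigma_se^{-2L-1}$, and (11) gives $\sigma_s\zeta\le e^{-3}t\varepsilon$. ∎

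**LEMMA 4.** *Let $\delta\in[t,1/2]$. There is $P=\mathcal O((L^2/\delta)^d)$ with the following property. If $x_1,\ldots,x_\nu$ lie in one cell, $C(x_i,x_i)>(1+\delta)\varepsilon$ for all $i$, and $|C(x_i,x_j)|\le\varepsilon$ for $i\ne j$, then $\nu\le P$.*

*Proof.* We use entrywise powers, as in [1]. Assume $\nu\ge2$, and let $G_{ij}=\langle\psi_Q(x_i),\psi_Q(x_j)\rangle$, where $Q$ is the cell. By Lemma 3, $|G_{ij}-C(x_i,x_j)|\le3\sigma_s\zeta\le\delta\varepsilon/4$. So, for $i\ne j$,

$$\frac{|G_{ij}|}{\sqrt{G_{ii}G_{jj}}}\le\frac{1+\delta/4}{1+3\delta/4}\le e^{-\delta/4}.$$

Let $q=\lceil2\delta^{-1}\log\nu\rceil\le3\delta^{-1}\log\nu$ and $M_{ij}=(G_{ij}/\sqrt{G_{ii}G_{jj}})^q$. This symmetric matrix has trace $\nu$ and $\|M\|_F^2\le2\nu$. Hence

$$\operatorname{rank}M\ge(\operatorname{tr}M)^2/\|M\|_F^2\ge\nu/2 .$$

On the other hand, each column of $(G_{ij}^q)$ lists the values at $x_1,\ldots,x_\nu$ of a $d$-variate polynomial of degree less than $pq$. Diagonal scaling preserves rank, so $\operatorname{rank}M\le(pq)^d$.

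With $v=\nu^{1/d}$ and $a=6dp/\delta$, these two bounds give $v\le a\log v$. Since $\log v\le\sqrt v$, we get $v\le a^2$ and then $v\le2a\log a$. Finally, $a=\mathcal O(L/\delta)$, and $\log a=\mathcal O(L)$ because $\delta\ge t\ge e^{1-L}$. ∎

### A.3 Proof of Part A

Keep $k$ fixed and let $E=\Sigma_k-\widehat\Sigma_k$. Within a sub-team, $E_{xy}=0$. Across sub-teams, $E_{xy}=C(x,y)$ and $|E_{xy}|\le\varepsilon$. By (11) and the definition of $\xi$,

$$\widehat\Sigma_k\preceq(\sigma_n^2+\eta\sigma_s^2)I\preceq e^L\sigma_n^2I,\qquad\|\widehat\Sigma_k^{-1}\|_2\le\min\{\sigma_n^{-2},\eta\xi\}.\tag{15}$$

Split $X_k$ into

$$A\triangleq\{x\in X_k:C(x,x)\le(1+\delta)\varepsilon\},\qquad B\triangleq X_k\setminus A .$$

Let $A_n$ and $B_n$ be the parts picked by sub-team $n$. By Lemma 4, a cell meets at most $P$ of the sets $B_n$, so it contains at most $\eta P$ units of $B$. Lemma 2 then gives

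$$\sum_{x\in X_k}\sum_{y\in B}E_{xy}^2\le|X_k|\,\eta PW\varepsilon^2.\tag{16}$$

*Case 1: $A$ is empty.* The left side of (16) is $\|E\|_F^2$. Lemma 1(b) and (15) give $T_k\le|X_k|\,\eta^3LPWt^2$.

*Case 2: $A$ is nonempty.* Put $t'=(1+\delta)t\le3/4$. Applying (5) to a unit of $A$ yields

$$\sigma_n^2\ge(1-t')/\xi\ge1/(4\xi).\tag{17}$$

Write $\mathbb H$ and $\mathbb I$ for the posterior entropy and mutual information of the measurements at the indicated units. By the chain rule,

$$\mathbb H[X_{kn}]=\mathbb I[X_{kn};B\setminus B_n]+\mathbb H[B_n\mid B\setminus B_n]+\mathbb H[A_n\mid B].$$

Conditioning reduces entropy, so $\sum_n\mathbb H[B_n\mid B\setminus B_n]\le\mathbb H[B]$ and $\mathbb H[A_n\mid B]\le\sum_{x\in A_n}\mathbb H[x\mid B]$. Sum over $n$ and subtract $\mathbb H[X_k]=\mathbb H[B]+\mathbb H[A\mid B]$ to obtain

$$T_k\le\sum_n\mathbb I[X_{kn};B\setminus B_n]+\Big(\sum_{x\in A}\mathbb H[x\mid B]-\mathbb H[A\mid B]\Big).\tag{18}$$

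Apply Lemma 1(a) with the two blocks $X_{kn}$ and $B\setminus B_n$. By (16) and (17), the first sum in (18) is at most

$$\frac1{2\sigma_n^4}\sum_{x\in X_k}\sum_{y\in B}E_{xy}^2\le8|X_k|\,\eta PWt^2 .$$

Given the measurements at $B$, those at $A$ have covariance $\sigma_n^2(I+M)$ with $0\preceq M\preceq C(A,A)/\sigma_n^2$. By (17), $M_{xx}\le t'/(1-t')$. Since $|I+M|\ge1+\operatorname{tr}M$, the bracket in (18) is at most

$$\frac12\sum_{x\in A}\log(1+M_{xx})-\frac12\log\Big(1+\sum_{x\in A}M_{xx}\Big).$$

This expression is nondecreasing in each $M_{xx}\ge0$. Raising all of them to $t'/(1-t')$ bounds it by $\Phi_{|A|}(t')$.

In both cases,

$$T_k\le\Phi_{|X_k|}(t')+8|X_k|\,\eta^3LPWt^2 .$$

Sum over $k$, using $\sum_k|X_k|\le m$ and the superadditivity of $\Phi$. Since $LPW=\mathcal O(L^{1+7d/2}\delta^{-d})=\mathcal O(L^{5d}\delta^{-d})$, part A follows from (9) and (10). ∎

### A.4 Proof of Part B

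Lemma 1(a) gives $T_k\le\frac14|X_k|(|X_k|-1)\tau^2$, and summing over $k$ proves the first bound. For the second, take $\delta=1/2$ and keep the notation of Section A.3. By (9), (15), and Lemma 1(b), it suffices to show that

$$\|E\|_*=\mathcal O(L^{11d/4})\,|X_k|\,\varepsilon,\tag{19}$$

because $1+11d/4\le4d$.

The submatrix $E_{AA}$ is the difference of two positive semidefinite matrices, each of trace at most $\frac32|A|\varepsilon$. Also, $E_{AB}^\top$ is a submatrix of $E_{BX_k}$. Hence

$$\|E\|_*\le3|X_k|\varepsilon+2\|E_{BX_k}\|_*.\tag{20}$$

Partition $B$ into the groups $B_n\cap Q$. The vectors $\psi_Q(x)$ of one group span a space of dimension at most $p^d$. Choose among them a basis of maximal volume, a standard device [8]. By Cramer's rule, each $x$ in the group satisfies $\psi_Q(x)=\sum_z\lambda_{xz}\psi_Q(z)$ with $|\lambda_{xz}|\le1$, where $z$ runs over the group's basis units.

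Let $B^\circ$ collect the basis units of all groups, and set $\lambda_{xz}=0$ across groups. The residual $e_x=\phi(x)-\sum_z\lambda_{xz}\phi(z)$ has norm at most $(p^d+1)\zeta$. Each group belongs to a single sub-team, so

$$E_{BX_k}=\lambda E_{B^\circ X_k}+E',$$

where $E'_{xy}=\langle e_x,\phi(y)\rangle$ across sub-teams and $E'_{xy}=0$ within them.

We use the inequality $\|MM'\|_*\le\|M\|_F\|M'\|_F$ on both terms. A cell contains at most $p^dP$ units of $B^\circ$, so Lemma 2 gives

$$\|\lambda E_{B^\circ X_k}\|_*\le\sqrt{|X_k|p^d}\,\sqrt{|X_k|p^dPW\varepsilon^2}=|X_k|\,p^d\sqrt{PW}\,\varepsilon .$$

The full matrix $(\langle e_x,\phi(y)\rangle)_{x\in B,\,y\in X_k}$ has nuclear norm at most $|X_k|(p^d+1)\zeta\sigma_s$. Its block for sub-team $n$ has nuclear norm at most $|X_{kn}|(p^d+1)\zeta\sigma_s$. Removing these blocks leaves $E'$, so

$$\|E'\|_*\le2|X_k|(p^d+1)\zeta\sigma_s\le|X_k|(p^d+1)\varepsilon .$$

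Since $p^d\sqrt{PW}=\mathcal O(L^{11d/4})$, substituting into (20) proves (19). ∎

## B. PROOF OF THEOREM 2

Take $K=1$, so that the label terms do not distinguish between candidates. Let $\sigma_n^2=1$, $\sigma_s^2=s$, and all $\ell_i=1$. Put $u=t/(1-t)\le1$ and $\Lambda=\lceil1/u\rceil\le1/t$.

Placing $\Lambda$ observations at a single point at distance $\rho$ from a site leaves that site with latent variance

$$s-\frac{\Lambda s^2e^{-\rho^2}}{1+\Lambda s}.$$

As $\rho$ varies, this takes every value in $[v_0,s)$, where $v_0=s/(1+\Lambda s)<u$. Choose $v_0<v_2<v_1<u$ with $v_1<t(1+v_2)$. Such pairs exist arbitrarily close to $(u,u)$, because $v<u$ is equivalent to $v<t(1+v)$.

Place sites $0,1,\ldots,m$ on a line with spacing $R$. Give each site its own $\Lambda$ observations, at the distance that yields variance $v_1$ for site $0$ and $v_2$ for the other sites. Robot $r$ has two candidates: $a_r$ at site $0$ and $b_r$ at site $r$. Move coincident units by at most $1/R$ to make them distinct.

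As $R\to\infty$, the posterior covariance of the measurements tends to $I+v_1J$ on the $a_r$, to $(1+v_2)I$ on the $b_r$, and to zero between the two families.

Let $\varepsilon$ be $t$ times the smallest measurement variance of a candidate. Then $\varepsilon\ge t$ and $\varepsilon\to t(1+v_2)>v_1$. For large $R$, the coordination graph therefore has no edges, so $\eta=1$ and $\xi\varepsilon=t$. Each cell holds at most $\Lambda$ observations, so $L\le1+\log(s/t)$.

Since $v_1>v_2$, every robot strictly prefers $a_r$ for large $R$. Comparing with the joint choice of all the $b_r$,

$$\liminf_{R\to\infty}\Delta\ge\frac12\log\frac{(1+v_2)^m}{1+mv_1}.$$

Now let $(v_1,v_2)\to(u,u)$, taking $R$ large enough at each step. The right side tends to $\Phi_m(t)$, and $\tau=\varepsilon\to t(1+u)=u$. ∎

## C. PROOF OF COROLLARY 1

Theorem 2 with $s=1$ gives $\Delta^*(m,h,t)\ge\Phi_m(t)$. Also, $\Phi_m(t)/m\to-\frac12\log(1-t)\ge t/2$ as $m\to\infty$. This proves both lower bounds.

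For the upper bounds, fix $\delta\in(0,1/2]$ and put $\bar L=b(1+\log(1/t))$. For $t\le\delta$, Theorem 1A and (8) give

$$\frac{\Delta^*}{mt}\le\frac{1+7\delta}{2(1-t)}+c_d\delta^{-d}h^3t\bar L^{5d},\qquad\frac{\Delta^*}{\Phi_m(t)}\le1+7\delta+8c_d\delta^{-d}h^3\Big(t+\frac1m\Big)\bar L^{5d}.$$

We have $h^3t\le t^{1/4}$, and in the second claim also $h^3/m\le\log^{-6d}(1/t)$. So the last term of each bound tends to zero uniformly as $t\to0$. Then let $\delta\to0$. ∎

## D. PROOF OF THEOREM 3

Let $M$ be the $N\times N$ matrix with zero diagonal and $M_{nn'}=tm_nm_{n'}$ for $n\ne n'$. With $\mu=(m_1,\ldots,m_N)^\top$,

$$I-M=\operatorname{diag}(1+tm_n^2)-t\mu\mu^\top .$$

So $I-M\succ0$ exactly when $\Theta<1$, and then $\epsilon^*=-\frac12\log|I-M|$. Since $M$ is symmetric with nonnegative entries, $\Theta<1$ also implies that its spectral radius is below $1$.

**Upper bound.** We follow the trace expansion in [2]. Let $\Theta<1$. For a joint choice, put $\Sigma=\bigoplus_k\Sigma_k$, $\widehat\Sigma=\bigoplus_k\widehat\Sigma_k$, and $G=\widehat\Sigma^{-1}(\Sigma-\widehat\Sigma)$. Group the indices by sub-team. Then $\widehat\Sigma^{-1}$ has diagonal blocks of order at most $m_n$, with entries bounded by $\xi$. The matrix $\Sigma-\widehat\Sigma$ has zero diagonal blocks and entries bounded by $\varepsilon$. Expanding the trace, for every $j\ge1$,

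$$|\operatorname{tr}G^j|\le t^j\sum_{n_1\ne n_2\ne\cdots\ne n_j\ne n_1}\ \prod_{i=1}^jm_{n_i}^2=\operatorname{tr}M^j,$$

where only cyclically consecutive indices are required to differ.

The eigenvalues of $G$ are real, so letting $j\to\infty$ through even values shows that its spectral radius is below $1$. Hence

$$2T(X)=-\log|I+G|=\sum_{j\ge1}\frac{(-1)^j\operatorname{tr}G^j}j\le\sum_{j\ge1}\frac{\operatorname{tr}M^j}j=2\epsilon^*,$$

and (9) gives $\Delta\le\epsilon^*$.

**Comparison with (4).** Let $y=m\eta t$, so that the hypothesis of (4) reads $my^2<1$. Both $\Theta$ and $\|M\|_F$ are at most $t\sum_nm_n^2\le y<1$. We have $\operatorname{tr}M=0$ and $\operatorname{tr}M^j\le y^j$ for $j\ge2$. Therefore

$$2\epsilon^*\le-y-\log(1-y)\le-\log(1-y^2)\le-\frac1m\log(1-my^2)=\frac{2\epsilon}{Km}.$$

The second inequality uses $\log(1+y)\le y$, and the third is Bernoulli's inequality.

**Lower bound.** Take $K=1$. Choose $0<\xi'<\xi$ and a small $u>0$. Also choose $0<\varepsilon'\le\varepsilon$ such that $\Theta<1$ when evaluated at $\xi\varepsilon'$.

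Give every robot one *primary* candidate. Within sub-team $n$, let the primary candidates have covariance

$$\Gamma_n=\big(\xi'(uI+(1-u)J)\big)^{-1}=\frac1{\xi'u}\Big(I-\frac{1-u}{u+(1-u)m_n}J\Big).$$

Let all covariances between primary candidates of different sub-teams equal $-\varepsilon'$. Give one robot in each sub-team a *second* candidate, which has variance $1/\xi$ and is independent of everything else.

We first check positive definiteness. Put $g_n=\mathbf 1^\top\Gamma_n^{-1}\mathbf 1=\xi'(um_n+(1-u)m_n^2)$. Let $M'$ have zero diagonal and entries $\varepsilon'\sqrt{g_ng_{n'}}$ elsewhere. If $\Sigma$ is the covariance of all primary candidates and $\Gamma=\bigoplus_n\Gamma_n$, then

$$\Gamma^{-1/2}\Sigma\Gamma^{-1/2}=I-UM'U^\top .$$

Here $U$ has the orthonormal columns $\Gamma^{-1/2}\mathbf 1_{\mathcal V_n}/\sqrt{g_n}$. Since $g_n\le\xi m_n^2$, the choice of $\varepsilon'$ makes the spectral radius of $M'$ less than $1$. So $\Sigma\succ0$, and the all-primary choice $X^{(1)}$ has $T(X^{(1)})=-\frac12\log|I-M'|$.

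Next we check the parameters. For small $u$, the off-diagonal entries of $\Gamma_n$ exceed $\varepsilon$ in absolute value, so the sub-teams are as prescribed. Let $\Gamma_n'$ be the possibly empty submatrix of $\Gamma_n$ that omits the robot with two candidates. Its eigenvalues are at least $1/(\xi'um_n)$, so $(\Gamma_n')^{-1}\to0$ as $u\to0$. The entries of $\Gamma_n^{-1}$ are at most $\xi'$, and a second candidate contributes the inverse variance $\xi$. The instance thus has parameter exactly $\xi$ for small $u$.

Since $|\Gamma_n|=|\Gamma_n'|/\xi'>|\Gamma_n'|/\xi$, DEC-MAS returns $X^{(1)}$. Let $X^{(2)}$ be the joint choice that uses all the second candidates. Then

$$\Delta\ge F(X^{(2)})-F(X^{(1)})=\frac N2\log\frac{\xi'}\xi+T(X^{(1)})-T(X^{(2)}).$$

As $u\to0$, $T(X^{(2)})\to0$, because $(\Gamma_n')^{-1}\to0$ and the second candidates are independent of the rest. Letting also $\xi'\to\xi$, the right side tends to $\epsilon^*$ evaluated at $\xi\varepsilon'$.

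If $\Theta<1$ at $t$, take $\varepsilon'=\varepsilon$. Otherwise, let $\xi\varepsilon'$ increase to the point where $\Theta=1$, at which $\epsilon^*$ diverges. ∎
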